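# When does tuning help the Support Vector Machine? Sharp probabilities for the spiked population model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the spiked population model, Huang (2017) found that the limiting performance of the Support Vector Machine (SVM) is best at small tuning parameter, where its direction is the mean difference. We ask whether this choice is exactly the best one for the training sample at hand. An oracle who sees the sample and knows the true distribution may select any convex margin loss and any tuning parameter. We compute the probability that the oracle can improve on the mean difference at all, for Gaussian data of dimension $N$ and sample size $M=\alpha N$. If the spike $\lambda_1$ along the signal is positive, this probability is asymptotic to $C(\log M)^{(\gamma-1)/2}M^{-\gamma}$, with explicit $C$ and $\gamma$. Restricting the oracle to the SVM halves the constant. Two observations decide the outcome for all losses at once, and one observation decides it for the SVM. If $\lambda_1=0$, the conclusion reverses: some SVM beats the mean difference with probability tending to one. The transition occurs at $\lambda_1\asymp(\log M)^{-1/2}$, and we obtain its limiting curve for the full class of convex losses.

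**Keywords:** Concomitants of order statistics, Spiked population model, Support Vector Machine, Tuning parameter

## 1. Introduction

Fitting a Support Vector Machine (SVM) requires a tuning parameter $\tau$, and fitting a general margin classifier also requires a loss function. Consider a toy example with $M=100$ observations in dimension $N=100$. The class means are $\pm\boldsymbol\mu$ with $\|\boldsymbol\mu\|=2$, and the variance is $12$ along $\boldsymbol\mu$ and $4$ in all orthogonal directions. In Figure 5 of Huang (2017), the average performance for this example is best on a plateau at small $\tau$. There the SVM direction is the mean difference (MD) direction, a connection studied by Hastie et al. (2004) and Carmichael and Marron (2017). Each training sample, however, has its own tuning curve. For what fraction of samples is the plateau the highest part of that curve? Does the answer change if the hinge loss may be replaced by a loss designed for the sample?

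Huang (2017) obtained the limiting tuning curve by the replica method, and Huang and Yang (2019) extended the calculation to other margin classifiers. Kammoun and Alouini (2020) proved limiting formulas for the SVM on Gaussian mixtures. Mignacco et al. (2020) treated convex losses on isotropic mixtures and showed that, for balanced classes, infinite regularization attains the best possible limiting error. For general covariance, Mai and Liao (2019) showed that the optimally tuned square loss has the lowest limiting error in a class of smooth convex losses.

These results compare classifiers up to $o(1)$, so they cannot rank classifiers that have the same limit. The competitors that matter for our question differ from MD in performance by about $1/M$. This is far below the $M^{-1/2}$ fluctuations of MD itself.

Here we determine the probability that any convex classifier beats MD. With a spike along the signal, it decays as an explicit power of $M$, up to an explicit logarithmic factor. Thus MD is usually the exact optimum of an infinite-dimensional family that contains classifiers arbitrarily close to it. Without that spike, the probability tends to one. The limiting angle of MD does not depend on the spike, so it shows no sign of this transition.

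The proof uses only one property of the loss: observations with larger margins receive smaller weights. This view is related to the nearest-point description of the SVM (Bennett and Bredensteiner, 2000) and to its description by ordered margins (Takeda and Sugiyama, 2008). We reduce the comparison to concomitants of extreme order statistics (David and Galambos, 1974), and the transition curve then follows from the random walk formula of Spitzer (1956).

Section 2 gives the model and the results, Section 3 evaluates the formulas, and Section 4 concludes. Complete proofs are in the supplementary materials at the end.

## 2. Method

The training data are $M$ independent pairs $(x_i,y_i)\in\mathbb R^N\times\{\pm1\}$. We use the model of Huang (2017) with normal noise.

**Assumption 1** *Given $y_i$, the vector $x_i$ has distribution $N(y_i\mu v_1,\Sigma)$, where*
$$\Sigma=\sigma^2\Big(I_N+\sum_{m=1}^K\lambda_mv_mv_m^T\Big)$$
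*and $v_1,\dots,v_K$ are orthonormal. The numbers $\alpha=M/N$, $\mu>0$, $\sigma>0$, $K$ and $\lambda_2,\dots,\lambda_K\ge0$ are fixed as $M\to\infty$. The spike $\lambda_1\geq0$ is bounded and may depend on $M$.*

A *convex classifier* is a nonzero solution of
$$\min_w\Big[w^Tw+\tau\sum_{i=1}^M\ell\Big(\frac{y_ix_i^Tw}{\sqrt N}\Big)\Big],\tag{1}$$
where $\tau>0$ and $\ell:\mathbb R\to\mathbb R$ is convex with $\ell(t)\ge\ell(0)$ for $t\le0$. The SVM has $\ell(t)=(1-t)_+$. The logistic, exponential, square and distance weighted discrimination losses are also included. The MD direction is
$$b=\frac1M\sum_{i=1}^My_ix_i .$$
It is the SVM direction for all sufficiently small $\tau$. The cosine of its angle with the Bayes direction $v_1$ converges to $\rho_c$, where
$$\rho_c^2=\frac{\alpha\mu^2}{\sigma^2+\alpha\mu^2}.$$

We measure performance by
$$Q(w)=\frac{v_1^Tw}{\sqrt{w^TBw}},\qquad B=I_N\quad\text{or}\quad B=\Sigma .$$
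The first choice gives the cosine of the angle with $v_1$. With the second, the test error is $\Phi(-\mu Q(w))$, where $\Phi$ is the standard normal distribution function. All results hold for either choice.

Say that $w$ *wins* if $Q(w)>Q(b)$, and define
$$\mathcal A=\{\text{some convex classifier wins}\},\qquad \mathcal A_{\rm SVM}=\{\text{the SVM wins for some }\tau>0\}.$$
The winning loss and tuning parameter may depend on the sample and on the true parameters. Since winning is an open condition, adding limits of these directions, such as the hard-margin SVM, changes neither event.

Among the vectors $y_ix_i$, let $x_+$ and $x_-$ have the largest and smallest inner product with $b$. Put
$$E_+=\{x_+^T\nabla Q(b)<0\},\qquad E_-=\{x_-^T\nabla Q(b)>0\}.$$
On $E_+$ it helps to give slightly less weight to the best classified observation. On $E_-$ it helps to give slightly more weight to the worst classified one.

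**Proposition 1** *Under Assumption 1, let $\lambda_1>0$ be fixed, and define*
$$\gamma=\frac{\lambda_1^2}{1+\lambda_1}\,\rho_c^2(1-\rho_c^2),\qquad
p_M=\frac{\Gamma(1+\gamma)}{\sqrt\gamma}\,(4\pi\log M)^{(\gamma-1)/2}M^{-\gamma}.\tag{2}$$

*(a) As $M\to\infty$,*
$$P(\mathcal A_{\rm SVM})\sim p_M,\qquad P(\mathcal A)\sim2p_M .$$

*(b) The symmetric differences $\mathcal A_{\rm SVM}\triangle E_+$ and $\mathcal A\triangle(E_+\cup E_-)$ have probability at most $M^{-\gamma-\min(\gamma,1/4)+o(1)}$.*

*(c) The probability that some convex classifier has $Q(w)>Q(b)+(\log M)^{23}/M$ decays faster than every power of $M$.*

The freedom to design an arbitrary convex loss therefore only doubles the chance of an improvement. Apart from events of relatively negligible probability, the whole SVM path contains a winner exactly when its first departure from the plateau is a winner. The orthogonal spikes $\lambda_2,\dots,\lambda_K$ affect neither the exponent nor the constant.

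The next result shows how large the signal spike must be for MD to be optimal.

**Proposition 2** *Under Assumption 1, suppose that $\lambda_1\sqrt{\log M}\to\nu\in[0,\infty]$, and put $\delta=\nu\rho_c\sqrt{2(1-\rho_c^2)}$. Then*
$$P(\mathcal A)\longrightarrow1-\exp\Big(-2\sum_{k=1}^\infty\frac{\Phi(-\delta\sqrt k)}{k}\Big).\tag{3}$$
*The limit is $1$ for $\nu=0$ and $0$ for $\nu=\infty$. If $\nu=0$, and in particular if $\lambda_1=0$, then also $P(\mathcal A_{\rm SVM})\to1$.*

One might have expected the opposite dependence on $\lambda_1$. For balanced isotropic classes, MD has the best limiting error attainable by any learning rule (Mignacco et al., 2020), yet Proposition 2 says that some SVM almost always beats it.

For fixed $\lambda_1>0$, MD is not optimal among all rules. To see this, let $S$ be the sample covariance of the $y_ix_i$. Then $\|Sb\|=O_P(1)$ and $\nabla Q(b)^TSb$ has a positive limit, so $b+tSb$ improves $Q$ by a constant for small fixed $t>0$. This is the effect of a negative ridge penalty, seen in regression by Kobak et al. (2020). Nevertheless, Proposition 1 says that usually no convex classifier obtains any improvement. The spike makes observations with large margins more informative, and convexity forces them to receive less weight.

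## 3. Numerical Results

The numbers in this section are evaluations of (2) and (3), not simulations.

### 3.1 Fixed spike

The table uses three parameter settings from Huang (2017). Its last two columns give the leading term for $P(\mathcal A_{\rm SVM})$.

| Setting | $\alpha$ | $\mu$ | $\sigma$ | $\lambda_1$ | $\gamma$ | $p_M$, moderate $M$ | $p_M$, $M=10^4$ |
|---|---|---|---|---|---|---|---|
| Figure 5 | 1 | 2 | 2 | 2 | 0.333 | 0.086 ($M=100$) | 0.015 |
| Figure 6 | 1 | 2 | 1 | 2 | 0.213 | 0.150 ($M=100$) | 0.043 |
| Breast cancer fit | 4.20 | 3.80 | 2.32 | 4.06 | 0.244 | 0.098 ($M=235$) | 0.032 |

The exponent increases with $\lambda_1$, but it is not monotone in $\alpha$ or $\mu/\sigma$. It is largest when $\alpha\mu^2=\sigma^2$, that is, when MD makes an angle of $45^\circ$ with the Bayes direction.

### 3.2 Vanishing spike

At $\delta=0.5$, $1$ and $2$, the limit (3) is approximately $0.72$, $0.36$ and $0.05$. The critical spike size tends to zero. It is therefore eventually far below the threshold $\alpha^{-1/2}$ at which a spike separates from the sample eigenvalue bulk (Baik and Silverstein, 2006).

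## 4. Conclusion

In the Gaussian spiked population model, the advantage of small $\tau$ holds exactly, for the realized sample and against every convex loss, with probability tending to one if and only if $\lambda_1\sqrt{\log M}\to\infty$. We found the sharp failure probability for a fixed spike and the limiting probability in the critical window.

The results concern classifiers without an intercept, as in Huang (2017). The exponent is computed from Gaussian tails, and we make no claim for other noise distributions. The limit of $P(\mathcal A_{\rm SVM})$ for $0<\nu<\infty$ also remains to be found.

## Supplementary Materials

### S.1 Notation and tools

Rescale so that $\sigma=1$, write $x_i$ for $y_ix_i$, and put $v=v_1$ and $L=\log M$. The $x_i$ are then i.i.d. $N(\mu v,\Sigma)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(M^{-D})$ for every $D$. The positive constants $c,C$ do not depend on $M$, the loss or $\tau$. We write $\hat w=w/\|w\|$, $f(T)=\sum_{i\in T}f_i$ and $\bar k=\min(k,M-k)$.

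Let $R$ be the matrix with rows $r_i=x_i-b$. It is independent of $b$. We can write $R=JH\Sigma^{1/2}$, where $H$ is a standard Gaussian matrix and $J$ is the projection onto $\mathbf 1^\perp\subset\mathbb R^M$. W.o.p.,
$$|v^Tb-\mu|,\quad\max_{m\geq2}|v_m^Tb|,\quad\big|\|b\|^2-\mu^2-1/\alpha\big|\ \le\ M^{-1/3}.$$
**We condition on such a value of $b$ throughout.** All estimates are uniform in it.

Put $u=b/\|b\|$ and $\rho_0=v^Tu=\rho_c+O(M^{-1/3})$. Let $e$ be the unit vector along $\nabla Q(b)$, that is, along $v-\rho_0Bu/(u^TBu)$. For either choice of $B$,
$$e\perp u,\qquad e=\frac{v-\rho_0u}{\sqrt{1-\rho_0^2}}+O(M^{-1/3}).$$
Every winning $w$ satisfies
$$e^Tw>0,\qquad v^T\hat w\ge\rho_0-CM^{-1/3}.\tag{S1}$$
The first inequality follows from $w^TBu\le\sqrt{w^TBw}\sqrt{u^TBu}$. The second is immediate for $B=I$. For $B=\Sigma$, use $\hat w^T\Sigma\hat w\ge1+\lambda_1(v^T\hat w)^2$ and $u^T\Sigma u=1+\lambda_1\rho_0^2+O(M^{-2/3})$.

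Up to errors $O(M^{-1/3})$, we have $u^T\Sigma e=\lambda_1\rho_c\sqrt{1-\rho_c^2}$ and $(u^T\Sigma u)(e^T\Sigma e)-(u^T\Sigma e)^2=1+\lambda_1$. Hence $Ru$ and $Re$ are positive multiples, by factors of order one, of
$$p=JZ,\qquad q=J(\kappa Z+\xi),\qquad\kappa=\sqrt\gamma+O(M^{-1/3}).\tag{S2}$$
Here $Z,\xi$ are independent standard Gaussian vectors, and $\gamma$ is given by (2) even when $\lambda_1$ varies. The subscript $(k)$ denotes the index of the $k$th largest entry of $Z$, and $T_k^*$ denotes the set of the $k$ largest. Thus $E_+=\{q_{(1)}<0\}$ and $E_-=\{q_{(M)}>0\}$. The variables $\xi_{(k)}$ are i.i.d. standard normal and independent of $Z$.

Let $V=\operatorname{span}(b,v_1,\dots,v_K)$, with projection $P_V$. The restriction $R_\perp:V^\perp\to\mathbf 1^\perp$ of $R$ is standard Gaussian and independent of $R|_V$. Standard Gaussian and Bernstein bounds give, w.o.p.,
$$\|R\|\le C\sqrt M,\qquad\max_i\|P_Vr_i\|\le L,\qquad\max_{i,j}\Big|\frac{r_i^Tr_j}M-\frac{\mathbf 1_{i=j}}\alpha\Big|\le\frac L{\sqrt M}.\tag{S3}$$

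Besides Gaussian concentration, we use two known results.

**(G)** (Gordon, 1988, with the Sudakov–Fernique inequality and concentration.) Let $H'$ be a standard Gaussian matrix, $\mathcal T$ a set of unit vectors, and $\|\cdot\|_*$ a seminorm bounded by the Euclidean norm. Write $G$ for a standard Gaussian vector of the appropriate dimension, and let $\omega(\mathcal T)=\mathbb E\sup_{f\in\mathcal T}f^TG$ be the Gaussian width. With probability at least $1-2e^{-t^2/2}$,
$$\sup_{f\in\mathcal T}\big|\|H'f\|_*-\mathbb E\|G\|_*\big|\le\omega(\mathcal T)+t .$$

**(BL)** (Bobkov and Ledoux, 2019.) The expected squared 2-Wasserstein distance between $N(0,1)$ and the empirical measure of $M$ independent draws is $O(M^{-1}\log\log M)$. Consequently, if $p'$ has the same law as $p$, then $\mathbb E\|\operatorname{sort}p-\operatorname{sort}p'\|\le C\sqrt{\log L}$ under any coupling.

### S.2 Removing the loss function

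Two vectors $d,m\in\mathbb R^M$ are *similarly ordered* if $(d_i-d_j)(m_i-m_j)\geq0$ for all $i,j$. Call $(w,d)$ *admissible* if
$$w=b-R^Td/M\ne0,\qquad d\perp\mathbf 1,\qquad d\text{ and }Rw\text{ are similarly ordered}.$$

**Lemma 1** *Every convex classifier is a positive multiple of $w$ for some admissible pair $(w,d)$.*

*Proof.* Let $\tilde w\ne0$ solve (1). Comparison with zero and Jensen's inequality give $\ell(b^T\tilde w/\sqrt N)<\ell(0)$, so $b^T\tilde w>0$. The optimality condition is
$$\tilde w=\frac{\tau}{2\sqrt N}\sum_ih_ix_i,\qquad -h_i\in\partial\ell(x_i^T\tilde w/\sqrt N).\tag{S4}$$
By convexity, $-h$ and $R\tilde w$ are similarly ordered. Chebyshev's sum inequality gives $0<\sum_ih_ix_i^T\tilde w\le(\sum_ih_i)\,b^T\tilde w$, so $\sum_ih_i>0$. Take $d_i=1-Mh_i/\sum_jh_j$. ∎

For an admissible pair, $(b-w)^Tw=d^TRw/M\ge0$. Therefore
$$\|w\|\le b^T\hat w,\qquad\|b-w\|\le\|b\|.\tag{S5}$$
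Choose an ordering in which both $d$ and $Rw$ are nonincreasing, and let $T_k$ consist of its first $k$ indices. Then
$$d=\sum_{k=1}^{M-1}\beta_kJ\mathbf 1_{T_k},\qquad\beta_k\ge0,\qquad\|d\|_1\le2\sum_k\beta_k\bar k,\qquad\sum_k\beta_k\le2\|d\|.\tag{S6}$$
The vector $R\hat w$ is also a nonnegative combination of the $J\mathbf 1_{T_k}$. For $j\le k$, the vectors $J\mathbf 1_{T_j}$ and $J\mathbf 1_{T_k}$ have inner product $j(M-k)/M$, and their $\ell_1$ norms are at most $2j$ and $2(M-k)$. Hence
$$d^TR\hat w\ge\frac{\|d\|_1\|R\hat w\|_1}{4M}.\tag{S7}$$

A *winning pair* is an admissible pair whose $w$ wins. It necessarily has $d\ne0$.

### S.3 Winners are close to the mean difference

**Lemma 2** *W.o.p., every winning pair has $\|d\|\le C\sqrt M$.*

*Proof.* By (S5), $\|R_\perp^Td\|\le CM$. If $\alpha<1$, then (G) on the whole sphere gives $\|R_\perp^Td\|\ge c\sqrt M\|d\|$, which proves the claim.

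For any $\alpha$, the set of unit vectors with $\|f\|_1\le\eta\sqrt M$ has width at most
$$\sqrt M\Big(t\eta+\sqrt{\mathbb E(|Z_1|-t)_+^2}\Big)\qquad\text{for every }t>0.$$
This is at most $\sqrt N/2$ for suitable constants $t,\eta$. The same argument therefore applies whenever $\|d\|_1\le\eta\sqrt M\|d\|$.

It remains to treat $\alpha\ge1$ and $\|d\|_1>\eta\sqrt M\|d\|$. By (S1), the unit vector along $\Sigma^{1/2}\hat w$ lies in a cap $\{x:v^Tx\ge c_1\}$, whose width is at most $1+\sqrt{(1-c_1^2)N}$. Apply (G) to $H$, this cap, and the seminorm
$$\|z\|_*=\max\{f^TJz:\ \|f\|\le1,\ \|f\|_\infty\le t/\sqrt M\}.$$
Taking $f$ proportional to $G$ clipped at $\pm t$ shows that
$$\liminf\,\mathbb E\|G\|_*/\sqrt M\ge\mathbb E\big[|Z_1|\min(|Z_1|,t)\big].$$
The right side exceeds $\sqrt{1-c_1^2}$ for a large constant $t$. Since $M\geq N$, we obtain $\|R\hat w\|_1\ge cM$. Now (S5) and (S7) give
$$\|b\|\ge(b-w)^T\hat w=d^TR\hat w/M\ge c\|d\|_1/M .$$
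Thus $\|d\|\le\|d\|_1/(\eta\sqrt M)\le C\sqrt M$. ∎

**Lemma 3** *W.o.p., every winning pair has $\|\hat w-u\|\le CM^{-1/60}$.*

*Proof.* For $\|f\|\le2$, $y\in V$ with $\|y\|\le C$, and $0\le\zeta\le1$, define
$$F(f,y,\zeta)=\frac1{\sqrt M}\min_{z\in V^\perp,\ \|z\|\le\zeta}\ \max_\pi f_\pi^TR(y+z),$$
where $f_\pi$ runs over the rearrangements of $f$. The law of $F$ depends on $y$ only through $y^T\Sigma y$.

Put $\eta=M^{-1/10}$. We first show that, w.o.p.,
$$\sup|F-\mathbb EF|\le C\eta.\tag{S8}$$
It suffices to consider sorted $f$. Round its entries to multiples of $\eta/\sqrt M$, which moves $f$ by at most $\eta$. If the result has $n$ distinct entries, then $n^3\eta^2/M\le C$, so $n\le CM^{2/5}$. There are therefore at most $\exp(CM^{2/5}L)$ rounded vectors. The parameters $(y,\zeta)$ have an $\eta$-net of polynomial size.

At each net point, $F$ is $C/\sqrt M$-Lipschitz in $H$, so a deviation of size $\eta$ has probability at most $2\exp(-cM^{4/5})$. In its parameters, $F$ is $C\|R\|/\sqrt M$-Lipschitz. A union bound proves (S8).

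For a winning pair, write $\hat w=y+z$ with $y\in V$ and $z\perp V$. Put
$$a=u^T\hat w>0,\qquad a'=\sqrt{y^T\Sigma y/u^T\Sigma u}.$$
By (S1), $\|y-au\|\ge v^T\hat w-a\rho_0\geq\rho_0(1-a)-CM^{-1/3}$. Hence
$$y^T\Sigma y\ge a^2+\|y-au\|^2+\lambda_1(v^T\hat w)^2\ge a^2u^T\Sigma u+c(1-a)^2-CM^{-1/3}.$$
We may assume $1-a\ge\eta$, since otherwise the lemma holds. Then $a'-a\ge c(1-a)^2$.

Compare $F(d/\|d\|,y,\|z\|)$ with $F(d/\|d\|,a'u,\|z\|)$. The function $\mathbb EF$ takes the same value at these two points, and similar ordering gives $\max_\pi d_\pi^TR\hat w=d^TR\hat w$. By (S8) and Lemma 2, there is $z'\perp V$ with $\|z'\|\le\|z\|$ and
$$d^TR(a'u+z')\le d^TR\hat w+C\eta M .$$
Using $R^Td/M=b-w$, then $z^Tz'\le1-a^2$, and then (S5), we get
$$C\eta\ge(b-w)^T(a'u+z'-\hat w)\ge(\|b\|-a\|w\|)(a'-a)\ge\|b\|(1-a^2)(a'-a).$$
Thus $(1-a)^3\le C\eta$. Finally, $\|\hat w-u\|^2=2(1-a)$. ∎

### S.4 Reduction to extreme observations

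For $f\in\mathbb R^M$, let $f^*$ be its rearrangement that is ordered similarly to $p$.

**Lemma 4** *W.o.p., every winning pair satisfies*
$$\|d\|^2\le CL\|d\|_1,\qquad p^T(d^*-d)\le M^{-c}\|d\|_1 .$$

*Proof.* Similar ordering gives $(d^*-d)^TR\hat w\le0$. By Lemma 3 and (S3), both $d/\|d\|$ and $d^*/\|d\|$ therefore belong to
$$\mathcal T=\{f\perp\mathbf 1:\ \|f\|=1,\ p^T(f^*-f)\le\varepsilon^2\sqrt M\},\qquad\varepsilon=CM^{-1/120}.$$

To bound the width of $\mathcal T$, let $G$ be an independent copy of $p$ and put $p^\varepsilon=p\cos\varepsilon+G\sin\varepsilon$. The rearrangement inequality gives $f^Tp^\varepsilon\le p^Tf^*+\|\operatorname{sort}p^\varepsilon-\operatorname{sort}p\|$. For $f\in\mathcal T$, it follows that
$$f^TG\,\sin\varepsilon\le\varepsilon^2\sqrt M+(1-\cos\varepsilon)\|p\|+\|\operatorname{sort}p^\varepsilon-\operatorname{sort}p\|.$$
The expectation of the last term over $G$ is a 2-Lipschitz function of $p$. By (BL) and concentration, it is at most $L$ w.o.p. Hence $\omega(\mathcal T)\le C\varepsilon\sqrt M$. Since $R_\perp$ is independent of $p$, (G) gives
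$$\|R_\perp^Tf\|^2=N(1+O(\varepsilon))\|d\|^2\qquad\text{for }f=d\text{ and }f=d^*.\tag{S9}$$

The inequality $d^TRw\ge0$ says that $\|R^Td\|^2/M\le d^TRb$, and $d^TRb\le CL\|d\|_1$ by (S3). Together with (S9), this proves the first claim.

Next, $-R_\perp^Td/M$ is the component of $w$ in $V^\perp$. Lemma 3, (S5) and (S9) give $\|d\|\le C\varepsilon^2\sqrt M$, so $\|d\|_1\le C\varepsilon^2M$. Finally, $(d^*-d)^TRw\le0$ yields
$$(d^*-d)^TRb\le\frac{(d^*-d)^TRR^Td}M\le\frac{\|R^Td^*\|^2-\|R^Td\|^2}{2M}\le C\varepsilon\|d\|^2+\frac{L^2\|d\|_1^2}{2M}.$$
The last step uses (S9) on $V^\perp$ and (S3) on $V$. The right side is at most $C\varepsilon L^2\|d\|_1$, which proves the second claim. ∎

**Lemma 5** *Suppose $\kappa\ge1/L$. W.o.p., every winning pair has the following properties.*

*(i) $\|d\|_1\le CL^{21}$.*

*(ii) $Z_i\ge Z_j-M^{-1/4}$ whenever $i\in T_k$ and $j\notin T_k$.*

*(iii) There is a $k$ with $\bar k\le L^7$, $\beta_k>0$ and $q(T_k)<0$.*

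*(iv) If the pair comes from an SVM, then $\beta_{M-1}=0$.*

*Proof.* The vector $p'=J(Z-\kappa\xi)/\sqrt{1+\kappa^2}$ has the law of $p$, and
$$\kappa q=(1+\kappa^2)p-\sqrt{1+\kappa^2}\,p'.$$
Let $m_k=\mathbb E\max_{|T|=k}p(T)$. This sequence is concave and vanishes at $0$ and $M$. Choosing the larger entry from each of $\lfloor M/2\rfloor$ disjoint pairs gives $m_{\lfloor M/2\rfloor}\ge cM$. Hence $m_k\ge c\bar k$.

Since $\|J\mathbf 1_T\|^2\le\bar k$, concentration shows that w.o.p., for all $k$, both $\max_{|T|=k}p(T)$ and $\max_{|T|=k}p'(T)$ are within $L\sqrt{\bar k}$ of $m_k$. Put $D_k=p(T_k^*)-p(T_k)\geq0$. For $\bar k>L^7$ we obtain
$$\kappa q(T_k)\ge\tfrac12\kappa^2m_k-CL\sqrt{\bar k}-CD_k\ge cL^{-2}\bar k-CD_k.\tag{S10}$$
For all $k$, (S3) gives $\kappa q(T_k)\ge-CL\bar k$.

Because $e^Tw=-d^TRe/M$, (S1) implies
$$\sum_k\beta_kq(T_k)=q^Td<0.\tag{S11}$$
Also $\sum_k\beta_kD_k=p^T(d^*-d)\le M^{-c}\|d\|_1$ by Lemma 4. Combining these bounds with (S6) gives
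$$0>cL^{-2}\|d\|_1-CM^{-c}\|d\|_1-CL\sum_{\bar k\le L^7}\beta_k\bar k .$$
Therefore $\|d\|_1\le CL^{10}\sum_k\beta_k\le CL^{10}\|d\|$. Squaring and using Lemma 4 proves (i).

By (i) and (S3), entry by entry,
$$Rw+d/\alpha=Rb+O(L^{22}/\sqrt M).\tag{S12}$$
The left side is nonincreasing in the ordering that defines the $T_k$. This proves (ii).

At most $\bar k$ swaps turn $T_k$ into $T_k^*$, so (ii) gives $D_k\le\bar kM^{-1/4}$. By (S10), $q(T_k)>0$ whenever $\bar k>L^7$. Now (S11) proves (iii).

For (iv), suppose $\beta_{M-1}>0$, so the largest weight $h_i$ is attained only once. In an SVM, all observations with margin below one have the largest possible weight, so there is at most one of them. Observations with margin above one have $d_i=1$. By (i), all but $CL^{21}$ observations thus have margin exactly one and $|d_i|<1$. By (S12), their $Z_i$ lie in an interval of length at most a constant $C'$. But w.o.p. a positive fraction of the $Z_i$ exceed $C'$ and a positive fraction are below $-C'$, a contradiction. ∎

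**Lemma 6** *If $q(T_k^*)<0$ for some $k$, then $\mathcal A$ occurs. If this holds for $k=1$, then $\mathcal A_{\rm SVM}$ occurs.*

*Proof.* Put $h=\mathbf 1-t\mathbf 1_{T_k^*}$ and $w_t=M^{-1}\sum_ih_ix_i$. Since $e\perp b$, the derivative of $Q(w_t)$ at zero is a positive multiple of $-q(T_k^*)$. For small $t>0$, the vector $w_t$ wins, and its margins on $T_k^*$ still strictly exceed all its other margins.

Choose $\ell$ with slope $-1$ to the left of a point in that gap and slope $-(1-t)$ to the right. Then $w_t$ satisfies (S4) with $\tau=2\sqrt N/M$.

If $k=1$, the largest margin is positive because $b^Tw_t>0$. Rescale $w_t$ so that this margin equals one. The same $h$ then satisfies (S4) for the hinge loss, with $\tau=2N/(Mx_{(1)}^Tw_t)$. ∎

### S.5 Proof of Proposition 1

Since $q(T_{M-1}^*)=-q_{(M)}$, Lemma 6 gives $E_+\subset\mathcal A_{\rm SVM}$ and $E_+\cup E_-\subset\mathcal A$.

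Define $t$ by $M\Phi(-t)=L^8$, so that $t^2\sim2L$. Put $\eta=M^{-1/4}$, $s=t-\eta$ and $\mathcal S=\{i:Z_i>s\}$. W.o.p., more than $L^7$ entries of $Z$ exceed $t$, more than $L^7$ are below $-t$, and $|q_i-\kappa Z_i-\xi_i|\le\eta$ for all $i$.

Take a winning pair and the index $k$ from Lemma 5(iii). Suppose first that $k\le L^7$. Then $T_k\subset\mathcal S$ by Lemma 5(ii). There are three cases.

* If $k\ge2$, the two smallest values of $q$ on $T_k$ have a negative sum. The probability that $\mathcal S$ contains such a pair is at most
$$M^2\Phi(-s)^2\,\Phi\big(-\sqrt2(\kappa s-\eta)\big)=M^{-2\gamma+o(1)}.$$
* If $k=1$ and $T_1\ne T_1^*$, there are $i\in\mathcal S$ and $j$ with $q_i<0$ and $0<Z_j-Z_i\le\eta$. With $\phi=\Phi'$, this has probability at most
$$M^2\Phi(-s)\,\eta\,\phi(s)\,\Phi(-\kappa s+\eta)=M^{-\gamma-1/4+o(1)}.$$
* If $k=1$ and $T_1=T_1^*$, then $E_+$ occurs.

For $k\ge M-L^7$, apply the same argument to the complement of $T_k$ and to $(-Z,-\xi)$. The only case not bounded above is $k=M-1$ together with $E_-$. For an SVM, this case is excluded by Lemma 5(iv). This proves (b).

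Independence of $\xi_{(1)}$ and $\xi_{(M)}$ gives $P(E_+\cap E_-)\le M^{-2\gamma+o(1)}$, and symmetry gives $P(E_-)=P(E_+)$. For (a), it remains to evaluate $P(E_+)$.

Up to errors smaller than every power of $M$, this probability lies between the two values
$$\mathbb E\big[\Phi(-\kappa Z_{(1)}\pm\eta);\ t\le Z_{(1)}\le L\big].$$
Uniformly for $t\le z\le L$, Mills' ratio and (S2) give
$$\Phi(-\kappa z\pm\eta)\sim\gamma^{-1/2}(\sqrt{2\pi}\,z)^{\gamma-1}\Phi(-z)^\gamma .$$
The variable $U=M\Phi(-Z_{(1)})$ converges in law to a standard exponential, and $P(U>x)\le e^{-x}$. The ratio $Z_{(1)}/\sqrt{2L}$ tends to one in probability, has bounded moments of every positive order, and is bounded away from zero when $Z_{(1)}\ge t$. By uniform integrability,
$$P(E_+)\sim\gamma^{-1/2}(4\pi L)^{(\gamma-1)/2}M^{-\gamma}\,\Gamma(1+\gamma)=p_M .$$
This proves (a).

For (c), Lemma 5(i) and (S3) give $\|w-b\|=o(1)$ for every winning pair. The Cauchy–Schwarz step used for (S1) then yields
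$$Q(w)-Q(b)\le Ce^Tw\le CL\|d\|_1/M\le CL^{22}/M .\qquad∎$$

### S.6 Proof of Proposition 2

By (S2), $\kappa\sqrt{2L}\to\delta$. Spitzer's formula states that a random walk with $N(\delta,1)$ steps stays positive at all positive times with probability
$$\psi(\delta)=\exp\Big(-\sum_{k\ge1}\Phi(-\delta\sqrt k)/k\Big).$$
This function is continuous on $(0,\infty)$, with limits $0$ and $1$ at the two ends.

**The case $\delta>0$.** Lemma 5 applies. The probability that two entries of $Z$ indexed by $\mathcal S$ are within $M^{-1/4}$ of each other is at most $M^{-1/4+o(1)}$, and the same holds in the lower tail. Outside these events, Lemma 5(ii) gives $T_k=T_k^*$ for $\bar k\le L^7$. By Lemmas 5(iii) and 6, up to an event of probability $o(1)$, the complement of $\mathcal A$ is
$$\Big\{\sum_{i\le k}q_{(i)}\ge0\ \text{ and }\ -\sum_{i\le k}q_{(M+1-i)}\ge0\quad\text{for all }k\le L^7\Big\}.\tag{S13}$$

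Uniformly for $i\le L^7$, both $Z_{(i)}/\sqrt{2L}$ and $-Z_{(M+1-i)}/\sqrt{2L}$ tend to one in probability. For finite $\delta$, the steps in (S13) are therefore $\xi_{(i)}+\delta$ and $-\xi_{(M+1-i)}+\delta$, up to a uniform $o_P(1)$ error. Comparison with two independent walks of drift $\delta\pm\varepsilon$ shows that the probability of (S13) tends to $\psi(\delta)^2$. For $\delta=\infty$, comparison with an arbitrarily large finite drift gives the limit one. This proves (3) for $\delta>0$.

**The case $\delta=0$.** It suffices to prove $P(\mathcal A_{\rm SVM})\to1$. We use the classical limit for normal extremes (Leadbetter et al., 1983). If $M\Phi(-a_M)=1$, then any fixed number of the variables $\sqrt{2L}(Z_{(i)}-a_M)$ converge jointly to $Y_i=-\log U_i$. Here the $U_i$ are the arrival times of a unit-rate Poisson process.

Fix $k$, and let $\theta$ be the midpoint of $x_{(k)}^Tb$ and $x_{(k+1)}^Tb$. Choose $f_1,\dots,f_k$ so that
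$$w^{(k)}=b-\frac1M\sum_{i\le k}f_ix_{(i)}\qquad\text{satisfies}\qquad x_{(j)}^Tw^{(k)}=\theta\quad(j\le k).$$
By (S3), the matrix of this linear system is $I/\alpha+O(L/\sqrt M)$. Thus $\sqrt L\,f_i$ converges in law to a positive constant times $Y_i-\bar Y_k$, where $\bar Y_k=(Y_k+Y_{k+1})/2$.

With probability tending to one, we then have $0<f_i<1$, $\theta>0$, and
$$x_{(j)}^Tw^{(k)}=x_{(j)}^Tb+O(L/\sqrt M)<\theta\qquad\text{for all }j>k.$$
So $\sqrt Nw^{(k)}/\theta$ satisfies (S4) for the hinge loss with $\tau=2N/(M\theta)$.

We have $\|w^{(k)}-b\|^2=O_P(1/(ML))$ and $q_{(i)}=\xi_{(i)}+o_P(1)$. By Taylor expansion, jointly for any finite set of $k$, the variable $M\sqrt L\,[Q(w^{(k)})-Q(b)]$ converges in law to a positive constant times $-X_k$, where
$$X_k=\sum_{i\le k}(Y_i-\bar Y_k)\xi_i$$
and the $\xi_i$ are i.i.d. standard normal, independent of $Y$. Consequently,
$$\liminf P(\mathcal A_{\rm SVM})\ge P(X_k<0\text{ for some }k).$$

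Condition on $Y$, and let $s_k^2$ be the conditional variance of $X_k$. Since $U_i/i\to1$ almost surely, $s_k^2\ge ck$ for large $k$, while the coefficient of each fixed $\xi_i$ is $O(\log k)$. Hence $\{\liminf_kX_k/s_k\le-1\}$ is a tail event of the sequence $(\xi_i)$. Each $X_k/s_k$ is standard normal, so this event has probability at least $\Phi(-1)$. By Kolmogorov's zero–one law it has probability one, and $P(\mathcal A_{\rm SVM})\to1$. ∎
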